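# A QR Algorithm with Matrix Shifts for Symmetric Block Tridiagonal Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shifted QR algorithm deflates one eigenvalue at a time from a symmetric tridiagonal matrix, and with Wilkinson's shift it always converges. We construct a QR algorithm for real symmetric block tridiagonal matrices in which the shift is a symmetric matrix of the block size $p$. Each step transforms the matrix by a single bulge chase, preserves the block tridiagonal form, and works on $p$ eigenvalues at once. In exact arithmetic, every step multiplies the Frobenius norm of the first off-diagonal block by at most $\sqrt{8/9}$, whatever the matrix, its order, and $p$. No strategy using one real scalar shift per step has a rate independent of $p$. The block tends to zero at least quadratically, and cubically if the eigenvalues are simple.

**Key words.** QR algorithm, matrix shift, Rayleigh quotient iteration, invariant subspace, global convergence

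**AMS subject classification.** 65F15

## 1. Introduction

A step of the shifted QR algorithm on a symmetric tridiagonal matrix is a step of inverse iteration followed by a change of basis that restores the tridiagonal form [15]. Wilkinson [17] found a shift for which the algorithm always converges, and Hoffmann and Parlett [9] proved a linear rate that is independent of the matrix. Wilkinson's shift can lose cubic convergence [11], but the mixed shift of Jiang and Zhang [10] is both globally and cubically convergent. Global results are also known for multishift strategies on tridiagonal matrices [4] and on Hessenberg matrices with well-conditioned eigenvectors [7]. In all of these algorithms, and in the QR algorithm for band matrices [12], the shifts are scalars.

Inverse iteration, on the other hand, can be run with a matrix shift. The Grassmann–Rayleigh quotient iteration (GRQI) of Absil, Mahony, Sepulchre, and Van Dooren [1] (see also [16, 3]) shifts a $p$-dimensional subspace by its $p\times p$ Rayleigh quotient and converges locally cubically. Its residual does not decrease monotonically, and its global behavior is left open in [1, section 5.2]. This raises two questions. Is there a QR algorithm that corresponds to inverse iteration with a matrix shift? If so, does it admit a theorem like that of Wilkinson, Hoffmann, and Parlett?

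We answer both questions affirmatively. Let $n=mp$ with $m\ge2$, and let

$$
T=\begin{pmatrix}A_1&B_1^T&&\\ B_1&A_2&\ddots&\\ &\ddots&\ddots&B_{m-1}^T\\ &&B_{m-1}&A_m\end{pmatrix},\qquad
E=\begin{pmatrix}I_p\\0\\ \vdots\\0\end{pmatrix},
\tag{1.1}
$$

where $T$ is real symmetric with $p\times p$ blocks. The $B_j$ may be singular. Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, $\|\cdot\|_2$ is the spectral norm, and $|B|=(B^*B)^{1/2}$. For a symmetric $p\times p$ matrix $\Omega$, define

$$
\tau(\Omega)=\min\{\|TW-W\Omega\| : W\in\mathbb R^{n\times p},\ E^TW=I_p\},
\tag{1.2}
$$

and let $R(\Omega)=TW-W\Omega$ be the minimal residual. In an eigenbasis of $\Omega$, problem (1.2) splits into $p$ banded linear least squares problems.

**ALGORITHM 1.1.** *Starting from a matrix $T$ of the form* (1.1), *repeat the following sweep.*

1. *If $\tau(A_1)^2\le\frac89\|B_1\|^2$, take $\Omega=A_1$. Otherwise take whichever of $A_1+|B_1|$ and $A_1-|B_1|$ has the smaller value of $\tau$.*
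2. *With $R=R(\Omega)$, find $Y\in\mathbb R^{n\times p}$ with $Y^TY=I_p$, and an upper triangular $S$ with the eigenvalues of $\Omega$ on its diagonal, such that*
$$TY-YS=ER^TY.\tag{1.3}$$
3. *Replace $T$ by the block tridiagonal matrix $Q^TTQ$, where $Q$ is the orthogonal matrix with $QE=Y$ given by Theorem* 3.1.

Step 2 requires only linear solves, because the diagonal of $S$ is prescribed. Deflation takes place at the top, as in the QL form of the classical algorithm.

Let $b_k$ be the value of $\|B_1\|$ after $k$ sweeps. Let $\mathcal Y_k$ be the span of the first $p$ columns of the accumulated orthogonal transformation, so that $b_k$ is the residual norm of $\mathcal Y_k$ for the original matrix. We exclude the trivial case where $T$ is a multiple of the identity.

**THEOREM 1.2.** *Let $\delta$ be the smallest distance between distinct eigenvalues of $T$. In exact arithmetic, Algorithm* 1.1 *never breaks down, and the following hold for all $k\ge0$ and all admissible choices in the algorithm.*

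(i) $b_{k+1}\le\sqrt{8/9}\;b_k$.

(ii) $b_{k+1}\le 6\,b_k^2/\delta$.

(iii) *If the eigenvalues of $T$ are simple, then $b_{k+1}\le16\,b_k^3/\delta^2$, and $\mathcal Y_k$ converges to an invariant subspace.*

Twelve sweeps therefore halve the residual for every block size, whereas scalar shifts can require a number of steps proportional to $p$ (Proposition 7.1). The difficulty in (i) is that $A_1$ and $|B_1|$ need not commute, so the three candidate shifts have no common eigenbasis and cannot be compared column by column. We compare them through a trace identity for a polar factor (Theorem 5.4).

Section 2 puts the classical step in a form that can be generalized. Section 3 shows that a Sylvester equation determines a bulge chase, and section 4 uses this to define the sweep. Convergence is proved in section 5. Sections 6 and 7 deal with implementation and with related methods, and section 8 concludes.

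## 2. A Geometrical View of the Classical QL Step

Take $p=1$ and a shift $\omega$ that is not an eigenvalue. The QL step factors $T-\omega I=QL$, with $Q$ orthogonal and $L$ lower triangular, and passes to $Q^TTQ$. The vector $y=Qe_1$ can be described in three ways.

First, symmetry gives $(T-\omega I)Q=L^T$, so

$$Ty-y\omega=e_1\ell_{11}.\tag{2.1}$$

This is inverse iteration, and it shows that the new off-diagonal entry has modulus at most $|\ell_{11}|$.

Second, $r=\ell_{11}y$ is what remains of the first column of $T-\omega I$ after orthogonalization against the other columns. Thus $r=R(\omega)$ and $|\ell_{11}|=\tau(\omega)$. The proof in [9] rests on estimates of this quantity.

Third, $r^Ty=\ell_{11}$, so (2.1) can be written

$$(T-e_1r^T)y=\omega y.\tag{2.2}$$

A modification of the first row of $T$, of norm $\tau(\omega)$, makes the shift an exact eigenvalue, and $y$ is the corresponding eigenvector.

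For a matrix shift these descriptions lead to different subspaces. The GRQI generalizes (2.1). Algorithm 1.1 generalizes (2.2), which retains the bound on the new residual.

## 3. Sylvester Equations and Block Tridiagonal Form

We write $\lfloor Y\rfloor$ for the column space of $Y$ and $\operatorname{qf}(Y)$ for the orthonormal factor of its thin QR decomposition. The distance between two subspaces is the spectral norm of the difference of their orthogonal projectors. If $Y^TY=I_p$, then

$$\operatorname{dist}(\lfloor E\rfloor,\lfloor Y\rfloor)=\|(I-YY^T)E\|_2=\|(I-EE^T)Y\|_2 .\tag{3.1}$$

**THEOREM 3.1.** *Let $T$ be as in* (1.1), *let $Y^TY=I_p$, and suppose that*

$$TY-YS=EM\tag{3.2}$$

*for some real $p\times p$ matrices $S$ and $M$. Then there is a product $Q=G_{m-1}\cdots G_1$ of orthogonal matrices, with $G_j$ acting only on blocks $j$ and $j+1$, such that $QE=Y$ and $Q^TTQ$ is block tridiagonal. Given $Y$, the factors $G_j$ and the matrix $Q^TTQ$ can be computed in $O(np^2)$ operations.*

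*Proof.* For $j=m-1,\dots,1$ we replace $T$ by $G_j^TTG_j$ and $Y$ by $G_j^TY$. We maintain the following properties before step $j$:

- equation (3.2) holds;
- the blocks $Y_l$ of $Y$ vanish for $l>j+1$;
- $T$ is block tridiagonal except possibly for a bulge in positions $(j+2,j)$ and $(j,j+2)$.

They hold for $j=m-1$, where there is no bulge.

Put $F=(T_{j+2,j}\ \ T_{j+2,j+1})$, with $F=0$ if $j=m-1$. Block row $j+2$ of (3.2) gives

$$F\begin{pmatrix}Y_j\\Y_{j+1}\end{pmatrix}=0 .$$

The column space of the second factor and the row space of $F$ are therefore orthogonal subspaces of $\mathbb R^{2p}$, each of dimension at most $p$. Enlarge them to orthogonal subspaces of dimension exactly $p$. Take orthonormal bases of these, in this order, as the columns of the active part of $G_j$.

Left multiplication by $G_j^T$ annihilates $Y_{j+1}$, and right multiplication by $G_j$ annihilates $T_{j+2,j}$. The only fill is in positions $(j+1,j-1)$ and $(j-1,j+1)$. For $j\ge2$ we have $G_j^TE=E$, so (3.2) persists and the induction continues.

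For $j=1$ there is no fill. Only the first block of $Y$ remains; it is orthogonal and can be absorbed into $G_1$. Each of the $m-1$ steps costs $O(p^3)$. ∎

The new leading block and the new residual norm are

$$A_1^+=Y^TTY,\qquad b_+=\|(I-YY^T)TY\|.\tag{3.3}$$

Condition (3.2) is essentially necessary. For any product $Q$ of the above form, the first block row has only two nonzero blocks, $Q_{11}$ and $Q_{12}$. If $Q_{12}$ is invertible, the first two block columns of $Q$ span $\lfloor Y\rfloor+\lfloor E\rfloor$. If $Q^TTQ$ is also block tridiagonal, this space contains $\lfloor TY\rfloor$, which is (3.2).

Mastronardi and Van Dooren [13] construct a QR step from an eigenvector in a similar way in their treatment of perfect shifts. In control theory, (3.2) defines a controlled invariant subspace [18]. An algebraic relative of Theorem 3.1 is the Christoffel transformation of matrix orthogonal polynomials [5].

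## 4. Extending the Shift from Scalars to Matrices

In sections 4 and 5 we use only the coarse partition

$$T=\begin{pmatrix}A&B^T\\B&D\end{pmatrix},\qquad A=A_1,\quad |B|=|B_1|,\quad b=\|B\|=\|B_1\|.$$

### 4.1. The Residual of a Shift

**PROPOSITION 4.1.** *Let $\Omega=A+P$ with $P$ symmetric. The minimal residual in* (1.2) *exists and is unique. Writing it as $R(\Omega)=\binom{-Z}{N}$, with $Z\in\mathbb R^{p\times p}$, one has*

(i) $DN-NA=BZ+NP$;

(ii) $\tau(\Omega)^2=\|Z\|^2+\|N\|^2=\langle Z,P\rangle+\langle N,B\rangle$;

(iii) $\|Z-P\|^2+\|N-B\|^2=\|P\|^2+b^2-\tau(\Omega)^2$.

*In particular, $\tau(A)\le b$.*

*Proof.* For $W=\binom IK$,

$$TW-W\Omega=\begin{pmatrix}-P\\B\end{pmatrix}+\begin{pmatrix}B^TK\\DK-K\Omega\end{pmatrix}.\tag{4.1}$$

As $K$ varies, the last term runs over a linear space $\mathcal L$. Hence $R(\Omega)$ is the orthogonal projection of $\binom{-P}{B}$ onto $\mathcal L^\perp$, which gives (ii) and (iii). Orthogonality to $\mathcal L$ means that $\langle -BZ+DN-N\Omega,K\rangle=0$ for all $K$, which is (i). ∎

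### 4.2. The Matrix-Shifted Sweep

**PROPOSITION 4.2.** *For every symmetric $\Omega$, step* 2 *of Algorithm* 1.1 *has a solution. Every solution satisfies the hypothesis of Theorem* 3.1, *and*

$$b_+\le\operatorname{dist}(\lfloor E\rfloor,\lfloor Y\rfloor)\,\tau(\Omega)\le\tau(\Omega).\tag{4.2}$$

*Proof.* Let $W$ be a minimizer in (1.2). Transposing $TW=W\Omega+R$ and using $W^TE=I$ gives

$$W^T(T-ER^T)=\Omega W^T .$$

Since $W$ has rank $p$, the characteristic polynomial of $\Omega$ divides that of $T-ER^T$. The eigenvalues of $\Omega$ are real, so $T-ER^T$ has a real Schur form with these eigenvalues in the first $p$ positions. The first $p$ Schur vectors solve (1.3).

Equation (1.3) is (3.2) with $M=R^TY$. It also gives $(I-YY^T)TY=(I-YY^T)ER^TY$. Since $\|R^TY\|\le\tau(\Omega)$, the bound follows from (3.1) and (3.3). ∎

Step 2 is thus a partial pole assignment by the feedback $R^T$. For single-input systems, the relation between pole assignment and QR steps was used by Miminis and Paige [14].

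Scalar shifts are a special case of the construction.

**PROPOSITION 4.3.** *Let $\Omega=\omega I_p$, where $\omega$ is not an eigenvalue of $T$, and let $\Phi=(T-\omega I)^{-1}E$. Then $Y=\operatorname{qf}(\Phi)$ and $S=\omega I_p$ solve* (1.3).

*Proof.* With $R=(T-\omega I)W$, the constraint in (1.2) reads $\Phi^TR=I$. Hence $(T-ER^T)\Phi=T\Phi-E=\omega\Phi$. ∎

The subspace $\lfloor\Phi\rfloor$ is the one produced by the ordinary band QL step with shift $\omega$.

## 5. Convergence of the Algorithm

### 5.1. Cubic Local Convergence

Let $g$ denote the distance between the spectra of $A$ and $D$, and let $g_k$ be its value after $k$ sweeps.

**THEOREM 5.1.** *Suppose that $g_0>0$ and $b_0\le g_0/8$. Then every sweep of Algorithm* 1.1 *uses the shift $\Omega=A$, the subspaces $\mathcal Y_k$ converge to an invariant subspace $\mathcal V$, and*

$$b_{k+1}\le10\,b_k^3/g_0^2,\qquad \operatorname{dist}(\mathcal Y_k,\mathcal V)\le6\,b_k/g_0 .$$

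The spacing of the eigenvalues within $\mathcal V$ plays no role here. For the GRQI, close eigenvalues within $\mathcal V$ can shrink the basin of attraction [1, Example 5.5].

We first consider a single sweep.

**LEMMA 5.2.** *If $g>0$, then $\tau(A)\le b^2/g$, and every sweep with $\Omega=A$ satisfies*

$$\operatorname{dist}(\lfloor E\rfloor,\lfloor Y\rfloor)\le\frac{5b}{2g},\qquad b_+\le\frac{5b^3}{2g^2}.$$

*Moreover, each eigenvalue of $A_1^+$ lies within $\sqrt2\,b$ of an eigenvalue of $A$.*

*Proof.* Diagonalizing $A$ and $D$ shows that $\|DK-KA\|\ge g\|K\|$ for all $K$. Thus $DK-KA=-B$ has a solution with $\|K\|\le b/g$. Inserting it in (4.1), with $P=0$, gives $\tau(A)\le\|B^TK\|\le b^2/g$.

Write $Y=\binom CH$ and $S=\Lambda+\Gamma$, with $\Lambda$ diagonal and $\Gamma$ strictly upper triangular. Put $J=C^TR^TY$, so that $\|J\|\le\tau(A)\le b$. Multiplying (1.3) by $Y^T$ gives

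$$A_1^+=\Lambda+\Gamma+J .$$

The left side is symmetric. Hence $\Gamma_{ij}=J_{ji}-J_{ij}$ for $i<j$, and $A_1^+-\Lambda$ is the symmetric matrix with the same lower triangle as $J$. It follows that

$$\|\Gamma\|\le\sqrt2\,b,\qquad\|A_1^+-\Lambda\|\le\sqrt2\,b .$$

Since $\Lambda$ has the eigenvalues of $A$, the second inequality proves the last assertion.

The last $n-p$ rows of (1.3) read $DH-H\Lambda=H\Gamma-BC$. As $\|H\|_2\le1$ and $\|C\|_2\le1$, we obtain

$$g\|H\|\le(\sqrt2+1)\,b\le\tfrac52\,b.$$

By (3.1), the distance equals $\|H\|_2$. The bound on $b_+$ now follows from (4.2). ∎

*Proof of Theorem 5.1.* The current matrix differs from $\operatorname{diag}(A,D)$ by a matrix of spectral norm at most $b_k$. By Weyl's inequality, sorting pairs the eigenvalues of $\operatorname{diag}(A,D)$ with those of $T$ so that partners differ by at most $b_k$.

Let $\mathcal S$ and $\mathcal S'$ be the eigenvalues of $T$ paired at $k=0$ with those of $A$ and $D$, respectively. These sets are at distance at least $g_0-2b_0\ge3g_0/4$. We show by induction that $b_k\le b_0$ and that the eigenvalues of $A$ remain paired with $\mathcal S$.

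If this holds at step $k$, then $g_k\ge3g_0/4-2b_k\ge g_0/2$. Lemma 5.2 gives $\tau(A)\le b_k/4$, so the shift $A$ is accepted, and

$$b_{k+1}\le\frac{10\,b_k^3}{g_0^2}\le\frac5{32}\,b_k,\qquad \operatorname{dist}(\mathcal Y_k,\mathcal Y_{k+1})\le\frac{5b_k}{g_0}.\tag{5.1}$$

The partner of an eigenvalue of the new leading block lies within $b_{k+1}+\sqrt2\,b_k+b_k<3g_0/4$ of $\mathcal S$, so it belongs to $\mathcal S$. This completes the induction.

By (5.1), the sequence $\mathcal Y_k$ is Cauchy, and its distance to the limit is at most $\frac{32}{27}\cdot5b_k/g_0\le6b_k/g_0$. The limit has zero residual and is therefore invariant. ∎

A multiple eigenvalue of $T$ can be shared between $A$ and $D$, and then $g_k$ tends to zero. The next lemma covers this case.

**LEMMA 5.3.** *For every $T$, one has $\tau(A)\le6b^2/\delta$.*

*Proof.* If $b>\delta/4$, this follows from $\tau(A)\le b$. Suppose that $b\le\delta/4$. An orthogonal change of basis in the first block alters neither $\tau(A)$ nor $b$, so assume $A=\operatorname{diag}(a_1,\dots,a_p)$.

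Let $v_i$ be the orthogonal projection of $e_i$ onto the eigenspace of an eigenvalue of $T$ nearest to $a_i$. All other eigenvalues are at distance at least $\delta/2$ from $a_i$, so

$$\|e_i-v_i\|\le2\|(T-a_iI)e_i\|/\delta.$$

The matrix $V=(v_1,\dots,v_p)=\binom{V_1}{V_2}$ therefore satisfies $\|V-E\|\le2b/\delta\le\frac12$. Hence $\|V_1^{-1}\|_2\le2$, and $K=V_2V_1^{-1}$ has $\|K\|\le4b/\delta\le1$.

The columns of $W=\binom IK$ span an invariant subspace, so $TW=W(A+B^TK)$. Consequently,

$$\tau(A)\le\|WB^TK\|\le\sqrt2\cdot b\cdot4b/\delta\le6b^2/\delta .\qquad∎$$

### 5.2. Global Convergence

The following inequality shows that if the shift $A$ makes little progress, then the shifts $A\pm|B|$ make a great deal.

**THEOREM 5.4.** *For every real symmetric $T$ and every $p$,*

$$\tau(A+|B|)^2+\tau(A-|B|)^2\le16\,\bigl(b^2-\tau(A)^2\bigr).\tag{5.2}$$

If a complex matrix has the singular value decomposition $N=\sum_j\sigma_jx_jy_j^*$ with all $\sigma_j>0$, its *polar factor* is $U=\sum_jx_jy_j^*$. It satisfies $U^*N=|N|$ and $NU^*=|N^*|$. The polar factor is not a continuous function of $N$, but it obeys the weighted estimate below. The method of proof, expansion in two eigenbases, is the standard one for inequalities of Araki–Yamagami type [6].

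**LEMMA 5.5.** *Let $B$ and $N$ be complex matrices of the same size, and let $U$ be the polar factor of $N$. Then*

$$\bigl\|B-U|B|\bigr\|^2+\bigl\||B|-B^*U\bigr\|^2\le8\|N-B\|^2 .$$

*Proof.* Consider the Hermitian matrices

$$\hat B=\begin{pmatrix}0&B^*\\B&0\end{pmatrix},\qquad \hat N=\begin{pmatrix}0&N^*\\N&0\end{pmatrix}.$$

With $\operatorname{sgn}0=0$, one has $\operatorname{sgn}\hat N=\left(\begin{smallmatrix}0&U^*\\U&0\end{smallmatrix}\right)$ and $|\hat B|=\operatorname{diag}(|B|,|B^*|)$. Thus $F=\hat B-(\operatorname{sgn}\hat N)|\hat B|$ satisfies

$$\|F\|^2=\bigl\|B-U|B|\bigr\|^2+\bigl\|B-|B^*|U\bigr\|^2 .$$

If $V$ is the polar factor of $B$, then $V^*(B-|B^*|U)=|B|-B^*U$. Hence $\|F\|^2$ bounds the left side of the assertion.

Let $\hat Nx_i=\nu_ix_i$ and $\hat By_j=\beta_jy_j$ define orthonormal eigenbases. Then

$$x_i^*Fy_j=(\beta_j-|\beta_j|\operatorname{sgn}\nu_i)\,x_i^*y_j,\qquad x_i^*(\hat B-\hat N)y_j=(\beta_j-\nu_i)\,x_i^*y_j .$$

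The first coefficient vanishes if $\beta_j\nu_i>0$. Otherwise its modulus is at most $2|\beta_j|\le2|\beta_j-\nu_i|$. Summing squares gives $\|F\|^2\le4\|\hat B-\hat N\|^2=8\|B-N\|^2$. ∎

*Proof of Theorem 5.4.* Apply Proposition 4.1 with $P=0$ and with $P=\pm|B|$. Call the resulting real matrices $Z_0,N_0$ and $Z_\pm,N_\pm$.

For $P=0$, put $e=\|N_0-B\|$ and $z=\|Z_0\|$. Parts (i) and (iii) give

$$DN_0-N_0A=BZ_0,\qquad e^2+z^2=b^2-\tau(A)^2 .\tag{5.3}$$

Let $\sigma$ be the left side of (5.2), and put

$$Z_d=Z_+-Z_-,\qquad N_d=N_+-N_-,\qquad N_s=N_++N_- .$$

Subtracting the two instances of (i) and adding the two instances of (ii) gives

$$DN_d-N_dA=BZ_d+N_s|B|,\qquad \sigma=\langle|B|,Z_d\rangle+\langle B,N_s\rangle .\tag{5.4}$$

With $u=\|N_d\|$ and $v=(\|Z_d\|^2+\|N_s\|^2)^{1/2}$, the parallelogram law and (ii) also give

$$u^2+v^2\le2\sigma .\tag{5.5}$$

Fix $\varepsilon>0$ and form the complex matrix $N=N_0+\mathrm i\varepsilon N_d$. Let $U=U_1+\mathrm iU_2$ be its polar factor, with $U_1$ and $U_2$ real. The trace of a product of two Hermitian matrices is real, so

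$$\operatorname{tr}U^*(DN-NA)=\operatorname{tr}(D|N^*|)-\operatorname{tr}(|N|A)\in\mathbb R .\tag{5.6}$$

By (5.3) and (5.4),

$$DN-NA=BZ_0+\mathrm i\varepsilon\,(BZ_d+N_s|B|).$$

Taking the imaginary part in (5.6) therefore yields

$$\langle B^TU_1,Z_d\rangle+\langle U_1|B|,N_s\rangle=\varepsilon^{-1}\langle B^TU_2,Z_0\rangle .$$

Combining this with the expression for $\sigma$ in (5.4), we obtain

$$\sigma=\bigl\langle|B|-B^TU_1,\,Z_d\bigr\rangle+\bigl\langle B-U_1|B|,\,N_s\bigr\rangle+\bigl\langle B^TU_2,\,\varepsilon^{-1}Z_0\bigr\rangle .\tag{5.7}$$

Up to sign, the first and third left factors in (5.7) are the real and imaginary parts of $|B|-B^TU$. The second is the real part of $B-U|B|$. By Lemma 5.5, the sum of their squared norms is at most

$$8\|N-B\|^2=8(e^2+\varepsilon^2u^2).$$

The Cauchy–Schwarz inequality now gives

$$\sigma^2\le8\,(e^2+\varepsilon^2u^2)(v^2+\varepsilon^{-2}z^2).$$

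The numbers $\sigma,e,z,u,v$ do not depend on $\varepsilon$. Taking the infimum over $\varepsilon>0$ and then using (5.5), we find

$$\sigma^2\le8(ev+uz)^2\le8(e^2+z^2)(u^2+v^2)\le16(e^2+z^2)\,\sigma .$$

Together with (5.3), this proves (5.2). ∎

*Proof of Theorem 1.2.* Every sweep is defined, by Propositions 4.1 and 4.2 and Theorem 3.1. If the shift $A$ is rejected, then $\tau(A)^2>\frac89b^2$, and Theorem 5.4 shows that the selected shift has

$$\tau(\Omega)^2\le8\bigl(b^2-\tau(A)^2\bigr)<\tfrac89b^2<\tau(A)^2 .$$

Whether or not $A$ is accepted, (4.2) therefore gives

$$b_+\le\min\bigl\{\sqrt{8/9}\;b,\ \tau(A)\bigr\}.$$

This proves (i), and (ii) follows from Lemma 5.3.

If the eigenvalues are simple, Weyl's inequality gives $g\ge\delta-2b$. When $b\le\delta/4$, Lemma 5.2 shows that $\tau(A)\le b/2$, so $A$ is accepted and $b_+\le10b^3/\delta^2$. When $b>\delta/4$, we have $b_+\le b\le16b^3/\delta^2$. Finally, (i) ensures that $b_k\le\delta/10$ for some $k$. Then $g_k>0$ and $b_k\le g_k/8$, so Theorem 5.1 applies from that index on. ∎

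**REMARK 5.6.** The test in step 1 can be replaced by a random choice. At each sweep, independently take $A_1$ with probability $8/9$ and each of $A_1\pm|B_1|$ with probability $1/18$. Then (4.2) and (5.2) give $\mathbb E\,b_k^2\le(8/9)^kb_0^2$.

**REMARK 5.7.** The band structure is used only in step 3. For an arbitrary real symmetric matrix, steps 1 and 2 can be carried out with $E$ replaced by an orthonormal basis of the current subspace. The conclusions of Theorem 1.2 hold for the resulting iteration on the Grassmann manifold, from every initial subspace.

## 6. Implementation of the Algorithm

All operation counts refer to exact arithmetic. They exclude a bounded number of symmetric eigenproblems of order $p$ per sweep, which are needed to form $|B_1|$ and to diagonalize the at most three candidate shifts.

### 6.1. Computational Cost

**PROPOSITION 6.1.** *Suppose that the eigenvalues $\omega_1,\dots,\omega_p$ of $\Omega$ are distinct and are not eigenvalues of $T$. Then $\tau(\Omega)$ and a sweep with shift $\Omega$ can be computed*

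(i) *in $O(np^3)$ operations, using $p$ independent band factorizations;*

(ii) *in $O(np^2\log(2p)+p^4)$ operations, if all the $B_j$ are invertible.*

*Proof.* Let $\Omega u_j=\omega_ju_j$ with the $u_j$ orthonormal. Put $\Phi_j=(T-\omega_jI)^{-1}E$ and $\mu(\zeta)=E^T(T-\zeta I)^{-1}E$. The resolvent identity gives

$$\Phi_j^T\Phi_j=\mu'(\omega_j),\qquad\Phi_j^T\Phi_i=\frac{\mu(\omega_j)-\mu(\omega_i)}{\omega_j-\omega_i}\quad(i\ne j).\tag{6.1}$$

The vector $Ru_j$ is the shortest solution $r$ of $\Phi_j^Tr=u_j$. Hence $Ru_j=\Phi_jh_j$ with $h_j=\mu'(\omega_j)^{-1}u_j$, and $\tau(\Omega)^2=\sum_ju_j^Th_j$.

The eigenvectors of $T-ER^T$ for $\omega_i$ are the vectors $\Phi_ic_i$ with $c_i\ne0$ and $c_i=R^T\Phi_ic_i$, that is,

$$\Bigl(I-\sum_ju_jh_j^T\,\Phi_j^T\Phi_i\Bigr)c_i=0 .\tag{6.2}$$

Since the $\omega_i$ are distinct, $X=(\Phi_1c_1,\dots,\Phi_pc_p)$ has full rank, and $Y=\operatorname{qf}(X)$ solves step 2. Once all $\mu(\omega_i)$ and $\mu'(\omega_i)$ are known, (6.1) and (6.2) cost $O(p^4)$. Each $\Phi_j$ costs $O(np^2)$, which proves (i).

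For (ii), set $B_0=I$, $B_m=0$, $P_{m+1}=0$, and $P_m=I$. Define matrix polynomials by

$$B_{j-1}P_{j-1}(\zeta)=(\zeta I-A_j)P_j(\zeta)-B_j^TP_{j+1}(\zeta),\qquad j=m,\dots,1 .$$

The matrix $T-\zeta I$ maps the block column $(P_j)_{j=1}^m$, which has full rank, to $-EP_0$. Off the spectrum of $T$, it follows that $P_0$ is invertible and $\mu=-P_1P_0^{-1}$.

The pair $(P_0,P_1)$ is obtained from a product of $m$ matrices of order $2p$, each of degree one in $\zeta$. Split these factors into $\lceil m/p\rceil$ consecutive groups of at most $p$, and multiply out each group along a binary tree. A product of degree $d\le p$ costs $O(dp^3+d^2p^2)=O(dp^3)$ by evaluation and interpolation. All the trees together therefore cost $O(mp^3\log(2p))$. Evaluating the group products and their derivatives at the $\omega_i$, and multiplying the results, costs $O(p^4)$ per group. This yields all $\mu(\omega_i)$ and $\mu'(\omega_i)$.

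The last block of $X$ has columns $-P_0(\omega_i)^{-1}c_i$. The other blocks follow, at $O(p^3)$ each, from

$$B_{j-1}X_{j-1}=X_j\operatorname{diag}(\omega_1,\dots,\omega_p)-A_jX_j-B_j^TX_{j+1}.$$

Orthonormalization and the bulge chase cost $O(np^2)$. ∎

For $n\ge p^2$, the count in (ii) is within a factor $O(\log(2p))$ of the $O(np^2)$ cost of one scalar-shift band step. We make no claim about the numerical stability of this procedure.

### 6.2. Handling Singularities

The assumptions of Proposition 6.1 concern only its formulas and operation counts. In every case $R$ is an orthogonal projection, and the columns of $Y$ can be found one at a time. Given $y_1,\dots,y_{i-1}$, take a unit vector $y_i$ orthogonal to them such that

$$(T-ER^T-\omega_iI)\,y_i\in\operatorname{span}(y_1,\dots,y_{i-1}).$$

This is a homogeneous linear system. It has a nonzero solution because of the divisibility of characteristic polynomials established in Proposition 4.2. Repeated shifts, shifts that are eigenvalues, and singular blocks $B_j$ therefore require no perturbation.

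### 6.3. Stopping Criterion and Deflation

When $\|B_1\|$ falls below a tolerance, the leading block is set aside and the algorithm continues on the trailing matrix.

**COROLLARY 6.2.** *Let $0<\epsilon<1$. With tolerance $\epsilon\|T\|/\sqrt{2m}$, at most*

$$(m-1)\bigl\lceil17\ln(\sqrt m/\epsilon)\bigr\rceil$$

*sweeps produce an orthogonal $Q$ such that $Q^TTQ$ is within $\epsilon\|T\|$ of a block diagonal matrix with $p\times p$ blocks.*

*Proof.* Every trailing matrix has norm at most $\|T\|$, so each of the $m-1$ stages starts with $b\le\|T\|/\sqrt2$. Since $\frac{17}{2}\ln\frac98>1$, Theorem 1.2(i) gives the count. Later sweeps multiply a neglected block column by orthogonal matrices and preserve its norm. The final off-diagonal part thus has squared norm at most $2(m-1)\epsilon^2\|T\|^2/(2m)$. ∎

## 7. Comparison with Other Methods

Consider the matrix

$$T_L=\begin{pmatrix}\Lambda&I_p\\I_p&\Lambda\end{pmatrix},\qquad\Lambda=\operatorname{diag}(L,2L,\dots,pL),\quad L>2,\tag{7.1}$$

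for which $b_0^2=p$. A QL step with a scalar shift $\omega_l$ produces a subspace satisfying

$$(T_L-\omega_lI)\,\mathcal Y_l\subset\mathcal Y_{l-1}.\tag{7.2}$$

A multishift step of degree $d$ amounts to $d$ such steps.

**PROPOSITION 7.1.** *For every $p$ and $0<\eta<1$ there is an $L$ with the following property. If $k<p/2$, and $p$-dimensional subspaces starting from $\mathcal Y_0=\lfloor E\rfloor$ satisfy* (7.2) *for any real $\omega_1,\dots,\omega_k$, then*

$$b_k^2\ge(1-\eta)(1-2k/p)\,b_0^2 .$$

*Proof.* The planes $\Pi_j=\operatorname{span}(e_j,e_{p+j})$ are invariant, with eigenvalues $jL\pm1$. Call $j$ *touched* if some shift lies at distance less than $L/2$ from $jL$. There are $t\le k$ touched indices.

Let $\phi(\zeta)=\prod_l(\zeta-\omega_l)$. For untouched $j$, let $w_j$ be the unit vector along $(\phi(T_L)|_{\Pi_j})^{-1}e_j$. Its residual norm is $2|q_j|/(1+q_j^2)$, where $q_j=\phi(jL+1)/\phi(jL-1)$. As $L\to\infty$, $q_j\to1$ uniformly in the shifts. Choose $L$ so that all these squared residual norms are at least $1-\eta$.

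Let $\mathcal W$ be the span of the $w_j$, and let $\mathcal P$ be the sum of $\mathcal W$ and the touched planes. Since $\phi(T_L)\mathcal Y_k\subset\lfloor E\rfloor$, we have $\mathcal Y_k\subset\mathcal P$. The dimensions of $\mathcal W$ and $\mathcal P$ are $p-t$ and $p+t$, so $\dim(\mathcal W\cap\mathcal Y_k)\ge p-2k$.

The planes are mutually orthogonal. For every unit vector $w\in\mathcal W$, the squared distance from $T_Lw$ to $\mathcal P$, and hence to $\mathcal Y_k$, is therefore at least $1-\eta$. Summing over an orthonormal basis of $\mathcal W\cap\mathcal Y_k$ gives the result. ∎

Algorithm 1.1 deflates (7.1) in one sweep. Indeed, $\binom0I$ is orthogonal to the last term of (4.1) when $\Omega=\Lambda$, so $\tau(A_1)=b_0$ and this shift is rejected. The choices $W=\binom I{\pm I}$ then show that $\tau(A_1\pm|B_1|)=0$.

Theorem 3.1 also turns two known subspace iterations into bulge chases. The GRQI [1] solves $TX-XA=E$. Newton's method on the Grassmann manifold [8], with the update used in [1, section 7], takes $X=\binom IK$ with $DK-KA=-B$, so that $TX-XA=EB^TK$. In both cases $\operatorname{qf}(X)$ satisfies (3.2) whenever $X$ exists and has full rank.

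Neither iteration has the guarantee of Theorem 1.2. On (7.1), the GRQI alternates between the two coordinate blocks, and the Newton equation $\Lambda K-K\Lambda=-I$ has no solution. A least squares form of Newton's method, related to (1.2), is proposed in [2], together with heuristics that improve the global behavior of these iterations. Those modified steps need not satisfy (3.2).

## 8. Conclusion

The shifted QR algorithm extends to real symmetric block tridiagonal matrices with a symmetric matrix as the shift. A Sylvester equation determines the bulge chase, a least squares problem bounds the new residual, and one of the three shifts $A_1$, $A_1\pm|B_1|$ always reduces that residual by a fixed factor. The factor is independent of the matrix and of the block size.

The results concern exact arithmetic, and we do not claim an advantage over reduction to tridiagonal form when the whole spectrum is wanted. The constant $8/9$ has not been optimized. When $T$ has multiple eigenvalues, the residual converges at least quadratically, but convergence of the subspaces themselves is proved only under the gap condition of Theorem 5.1. The main practical question left open is whether a sweep can be computed in a backward stable way at a cost close to $O(np^2)$.
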